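# Hard or Absent: Classifying the Soft Manifold Constraints of Matrix Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold constraints are now a common ingredient of optimizers for large language models (LLMs). The Mano optimizer imposes one softly: it projects the momentum onto a tangent space, normalizes it, and takes a Euclidean step with weight decay and no retraction. This recipe can be written down for any manifold and any norm. We determine all the choices for which it respects the manifold.

First, a non-Euclidean normalization can preserve tangency only on local products and on locally symmetric spaces of higher rank, and every compact manifold of either kind admits one in a suitable embedding. Second, for compact connected manifolds of constant Euclidean norm, a soft constraint is either hard or absent. Either weight decay keeps the iterates exactly on the manifold, or they can be driven a fixed distance away however small the step size is. The first case occurs precisely for the centrally symmetric extrinsically symmetric spaces, and the manifold then determines the normalization. Third, for a rectangular layer that treats its neurons symmetrically, only four manifolds remain: the Frobenius sphere, the rank-one matrices, and the two Oblique manifolds used by Mano. Square layers of even width also admit the orthogonal group, with Muon's update.

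## 1 Introduction

A matrix optimizer normalizes its momentum before applying it. Muon orthogonalizes the momentum (Jordan et al., 2024), while cheaper methods normalize its rows or columns. A growing line of work also confines the weights to a manifold (Bernstein, 2025; Wen et al., 2025; An et al., 2026). The designer then has two choices to make, a manifold and a norm. An arbitrary pair needs extra work at every step, to make the update tangent and to return to the manifold.

Gu & Xie (2026) proposed a rule that skips this work. They project the momentum onto the tangent space, normalize the result onto the manifold itself, and subtract it from the weights. They call this a soft manifold constraint. The rule is stated for a general manifold, and the Oblique manifold is selected for its low cost and from measurements along a training run. The resulting optimizer, Mano, alternates between rows and columns and outperformed AdamW and Muon in their experiments. They describe the remaining design space as vast and leave it open.

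For which manifolds and norms does the rule constrain the weights at all? We answer this question with three contributions.

- **Tangency is a holonomy condition.** If normalization preserves tangent spaces, the norm is invariant under parallel transport. We obtain an exact description of the compact Riemannian manifolds that can carry a non-Euclidean rule (Theorem 1). Rectangular Stiefel manifolds are not among them.
- **Soft constraints are hard or absent.** Approximate feasibility for small steps implies exact feasibility for all steps. It holds precisely on a classical list of symmetric spaces, and normalizing onto the manifold is then the only possible update (Theorem 3).
- **Mano's manifolds are forced.** For a rectangular layer, the two Oblique manifolds are the only choices that contain full-rank matrices and constrain more than the Frobenius norm (Theorem 4).

## 2 Related Works

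### 2.1 Manifold Constraints in LLM Training

Bernstein (2025) asked for a systematic pairing of manifolds with norms, and computed spectral steepest descent on the Stiefel manifold by an inner iteration. Solonko et al. (2026) later solved that subproblem in closed form. The Spectral Sphere Optimizer uses an inner solve (Xie et al., 2026), and Hyperball rescales the weights after each step (Wen et al., 2025). MCSD (Yang & Lai, 2026) and MACRO (An et al., 2026) project and then normalize, as Mano does, but follow this with a projection back to the manifold. Landing methods replace the retraction by an attracting vector field (Ablin & Peyré, 2022).

These works design and analyze particular methods. The balance between weight decay and tangential steps on a sphere is also well known (Kosson et al., 2024). We ask for all manifolds on which such a balance is possible.

### 2.2 Holonomy and Extrinsic Symmetry

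Szabó (1981) classified manifolds that carry a parallel field of norms; see also Lytchak (2010). The passage from parallel norms to products and symmetric spaces in Theorem 1 is his argument. Kakutani's theorem characterizes Euclidean spaces by the existence of contractive projections, and Ivanov et al. (2023) prove a local version.

Ferus (1980) classified the submanifolds that are invariant under reflection in their normal spaces. The geometric result closest to ours is that of Eschenburg, Heintze & Quast (2025), who characterize these submanifolds by Clifford tori. We use their theorem for sufficiency. Our main work is the necessity direction, which derives this symmetry from the stability of an optimizer.

## 3 Preliminaries

Let $\mathcal M\subset\mathbb R^N$ be a smooth connected embedded submanifold of positive dimension, without boundary. We write $T_x$ for its tangent space, $P_x$ for the orthogonal projection onto $T_x$, $\mathrm{II}$ for its second fundamental form, and $R$ for its curvature tensor. The Euclidean norm is $|\cdot|$, with unit ball $\mathbb B$.

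Let $K=-K$ be the unit ball of a norm $\|\cdot\|_K$. Its dual norm is $\varphi(v)=\max_{u\in K}\langle v,u\rangle$, and $\partial\varphi(v)$ is the set of maximizers. Put $B_x=K\cap T_x$.

We call $\mathcal M$ **extrinsically symmetric** if it is invariant under reflection in each of its affine normal spaces. If $\mathcal M$ lies in the unit sphere, this reflection is the linear map $I-2P_x$. We use four standard results.

**(F1) Holonomy** (de Rham; Berger, 1955; Simons, 1962). The restricted holonomy group $H$ is compact, and its Lie algebra $\mathfrak h$ contains the curvature operators. If $H$ is reducible, the manifold is locally a product. If $H$ is irreducible and not transitive on the unit sphere, the manifold is locally symmetric of rank at least two. For a complete manifold, the universal cover splits into a Euclidean factor and irreducible factors, and $H$ splits accordingly.

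**(F2) Symmetric spaces** (Helgason, 1978). In a complete locally symmetric space, each tangent vector at $x$ lies in a maximal subspace $\mathfrak a$ with $R(\mathfrak a,\mathfrak a)=0$. The map $\exp_x$ immerses the flat space $\mathfrak a$ isometrically and totally geodesically. For a dense set of $v\in\mathfrak a$, called regular, $(\mathfrak hv)^\perp=\mathfrak a$.

A compact symmetric space has nonnegative curvature. Every point, and every tangent vector at $x$, belongs to a maximal torus through $x$. These tori are permuted transitively by products of geodesic symmetries that fix $x$.

**(F3) Parallel submanifolds** (Strübing, 1979; Ferus, 1980). A compact connected submanifold is extrinsically symmetric if and only if $\nabla\mathrm{II}=0$. Such submanifolds are the orthogonal products of scaled standard embeddings of irreducible symmetric R-spaces. These form finitely many explicit families (Kobayashi & Nagano, 1964).

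**(F4) Clifford tori** (Eschenburg et al., 2025). Every maximal torus of a compact connected extrinsically symmetric submanifold is a product of round circles in mutually orthogonal planes.

## 4 Methodology

### 4.1 The Soft-Constraint Rule

Given momenta $M_t$, a step size $\eta>0$ and a decay factor $a\in[0,1]$, we study

$$
\begin{cases}
x_t=\pi(\theta_t),\\
v_t=P_{x_t}M_t,\\
u_t\in\partial\varphi(v_t),\\
\theta_{t+1}=a\theta_t-\eta u_t,
\end{cases}
\tag{1}
$$

where $\pi$ selects a nearest point of $\mathcal M$. Ties are broken in favor of the manifold: if some maximizer is tangent, then $u_t$ is a maximizer that is an extreme point of $B_{x_t}$.

Suppose that $\mathcal M=-\mathcal M$ lies in a sphere and spans $\mathbb R^N$, and take $K=\operatorname{conv}\mathcal M$. Maximizing $\langle v_t,\cdot\rangle$ over $\mathcal M$ then means finding a nearest point to $v_t$, so (1) is the rule of Gu & Xie (2026). Other choices of $K$ give sign, spectral and Schatten-norm updates. Every sequence of momenta is produced by some sequence of gradients, so we treat the $M_t$ as free inputs.

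The first requirement is that the update be tangent. Here we also allow $P_x$ to be any smooth field of linear projections onto $T_x$. We call the rule **tangent** if $\partial\varphi(P_x^\top M)$ meets $T_x$ for all $x$ and $M$.

**Theorem 1 (Tangency).**

(a) *The rule is tangent if and only if $P_xK=B_x$ for every $x$. In that case the balls $B_x$ are parallel for the Levi-Civita connection of a Riemannian metric $g$, which is the induced metric when the projections are orthogonal. Hence either every $B_x$ is a $g$-ball, or $(\mathcal M,g)$ is locally a nontrivial product or locally symmetric of rank at least two.*

(b) *Conversely, let a compact connected Riemannian manifold be locally a nontrivial product or locally symmetric of rank at least two. Then it has an isometric embedding and a body $K$ for which the rule with orthogonal projections is tangent and no $B_x$ is an ellipsoid.*

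All projections are orthogonal from now on.

**Corollary 2 (Stiefel manifolds).** *Let $2\le p<n$. On $\{W\in\mathbb R^{n\times p}:W^\top W=I\}$, every tangent rule is a constant multiple of $v\mapsto v/|v|$ on nonzero tangent vectors.*

### 4.2 Manifold Selection

Now let $\mathcal M$ be compact and contained in the unit sphere. After scaling, this covers the Sphere, Oblique and Stiefel manifolds, and every connected orbit of a compact group of orthogonal maps. Define the **drift**

$$
D(\eta,a)=\sup\bigl\{\operatorname{dist}(\theta_t,\mathcal M):\ \theta_0\in\mathcal M,\ \ M_0,M_1,\ldots\in\mathbb R^N,\ \ t\le\eta^{-2}\bigr\}.
$$

**Theorem 3 (Hard or absent).** *The following are equivalent.*

(i) $\displaystyle\liminf_{\eta\to0}\ \inf_{a\in[0,1]}D(\eta,a)=0$.

(ii) *There is $c>0$ such that, for every $0<\eta\le1/c$ and $a=\sqrt{1-c^2\eta^2}$, all iterates started on $\mathcal M$ remain on $\mathcal M$.*

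(iii) *$\mathcal M$ is extrinsically symmetric, $\mathcal M=-\mathcal M$, and for some $c>0$,*

$$P_xK=B_x=c\,P_x(\operatorname{conv}\mathcal M)\qquad\text{for all }x\in\mathcal M.$$

*If $\mathcal M$ has these two symmetries, then $K=\operatorname{conv}\mathcal M$, taken in the span of $\mathcal M$, satisfies (iii) with $c=1$.*

Thus, if (iii) fails, there is $\delta>0$ with the following property. For every sufficiently small step size and every weight decay, some gradient sequence moves the weights a distance $\delta$ from $\mathcal M$. The proof needs only momenta that are constant or that reverse at each step.

If (iii) holds, every admissible norm gives the same updates up to scale. Normalizing onto the manifold is therefore a conclusion of the theorem.

By (F3), the admissible manifolds are products of members of a known list. Examples of factors are spheres, $SO(2k)$, $U(k)$, $Sp(k)$, and the Grassmannian of $k$-planes in $\mathbb R^{2k}$, embedded as reflections.

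### 4.3 The Optimizers Available to a Layer

A constraint on a weight matrix should not depend on how neurons are ordered or signed. We call $\mathcal M\subset\mathbb R^{m\times n}$ **neuron-symmetric** if it is invariant under $W\mapsto Q_1WQ_2$ for all signed permutation matrices $Q_1,Q_2$ of determinant one.

**Theorem 4 (Layers).** *Let $m,n\ge5$. A compact connected neuron-symmetric submanifold of the unit Frobenius sphere satisfies the conditions of Theorem 3 for some $K$ if and only if it appears below.*

| Manifold | Update for generic tangent $v$, up to scale |
|---|---|
| Frobenius sphere | $v/\lVert v\rVert_F$ |
| All rows of equal norm (Oblique) | row normalization |
| All columns of equal norm (Oblique) | column normalization |
| Rank-one matrices | leading singular pair |
| A component of $O(n)/\sqrt n$, for $m=n$ even | matrix sign, as in Muon |

### 4.4 Theoretical Analysis

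**Attraction and convergence.** On an admissible manifold, weight decay also attracts infeasible weights. Let $\mathcal C=\mathbb R\mathcal M$ be the cone over $\mathcal M$.

**Proposition 5.** *Assume (iii), with $K=\operatorname{conv}\mathcal M$.*

(a) *For any initial point, any momenta and any schedules $a_t,\eta_t\ge0$,*

$$|\theta_{t+1}|^2=a_t^2|\theta_t|^2+\eta_t^2,\qquad \operatorname{dist}(\theta_{t+1},\mathcal C)\le a_t\operatorname{dist}(\theta_t,\mathcal C).$$

(b) *Suppose that $\varphi(\nabla f(\theta)-\nabla f(\theta'))\le L\|\theta-\theta'\|_K$ and $\varphi(\nabla f(\theta))\le\Gamma$ on $K$. Let $\theta_0\in\mathcal M$ and $\Delta=f(\theta_0)-\min_{\mathcal M}f$. Let $g_t$ be conditionally unbiased gradients with variance at most $\sigma^2$, and set $M_0=g_0$ and $M_t=(1-\beta)M_{t-1}+\beta g_t$. With $\eta=T^{-3/4}$, $\beta=T^{-1/2}$ and $a=\sqrt{1-\eta^2}$,*

$$\frac1T\sum_{t<T}\mathbb E\,\varphi\bigl(P_{\theta_t}\nabla f(\theta_t)\bigr)\le\frac{\Delta+\Gamma+6L+4\sigma}{T^{1/4}}.$$

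Part (b) follows the standard argument of Cutkosky & Mehta (2020). We include it to show that every rule on the list converges, with momentum and without a retraction.

**Rotating manifolds.** Mano alternates the two Oblique rules, and Gu & Xie (2026) relate this to Sinkhorn scaling. The alternation retains the norm identity, but it does not enforce the two constraints together.

**Proposition 6.** *Let $m,n\ge2$, and alternate rule (1) between the two Oblique manifolds, each scaled to the unit sphere and paired with its convex hull. The norm identity of Proposition 5(a) holds. Let $\mathcal N$ be a closed subset of the sphere that is a submanifold of positive codimension in the sphere near some $x\in\mathcal N$ with no zero entry. Then the drift from $\mathcal N$ does not satisfy (i).*

In particular, this applies to the matrices whose rows all have equal norm and whose columns all have equal norm.

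## 5 Conclusion

**Limitations.** The negative results concern worst-case gradients, and a particular training run may stay close to a manifold that is not on the list. They apply to rule (1), so they do not exclude inner solves, retractions, lifts to a larger space, or normalizers that do not come from a norm. Theorem 3 assumes constant Euclidean norm, which excludes the spectral sphere. We make no claim about which admissible manifold gives the lowest loss.

**Summary.** Projection followed by normalization respects a manifold only under strong symmetry. When it does, weight decay is an exact retraction and the manifold determines the update. For rectangular layers, Mano already uses both full-rank choices beyond the Frobenius sphere.

## Appendix A. Proofs

### A.1 Tangency

**Proof of Theorem 1(a).** The maximum of $\langle P_x^\top M,\cdot\rangle$ over $K$ is the support function of $P_xK$ at $M$. Its maximum over $B_x$ is the support function of $B_x$ at $M$. A tangent maximizer exists exactly when the two agree. This proves the first claim.

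Let $\bar\nabla$ be the ambient derivative. The connection $\nabla_XY=P\bar\nabla_XY$ is torsion-free, because $\bar\nabla_XY-\bar\nabla_YX=[X,Y]$ is tangent. If $v(t)$ is parallel along $x(t)$, then $P_{x(s)}v'(s)=0$. Taylor's theorem gives

$$P_{x(s)}v(t)=v(s)+O(|t-s|^2),\tag{2}$$

uniformly on compact intervals. Since $P_xK\subset K$, we obtain

$$\|v(s)\|_K\le\|v(t)\|_K+O(|t-s|^2).$$

Exchanging $s$ and $t$ shows that $\|v(t)\|_K$ has derivative zero. Hence the balls $B_x$ are parallel.

For orthogonal projections, $\nabla$ is the Levi-Civita connection of the induced metric. In general, the John ellipsoids of the $B_x$ form a parallel, hence smooth, field. They define a metric $g$ whose Levi-Civita connection is $\nabla$.

If the dimension is one, or if $H$ is transitive on the unit sphere, then $B_x$ is a $g$-ball. Otherwise (F1) applies. ∎

**Proof of Theorem 1(b).** The unit tangent sphere has a nonempty proper closed subset $O=-O$ that is invariant under the full holonomy group:

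- If there are at least two de Rham summands, take the union of their unit spheres.
- If the manifold is flat, take $\pm$ an orbit, which is finite by Bieberbach's theorem.
- In the remaining case, take the nonregular unit vectors.

Let $F_1$ be the parallel norm with unit ball $\operatorname{conv}(O\cup(1-\delta)\mathbb B)$. For small $\delta>0$, it is a constant multiple of $|\cdot|$ on an open cone, but not everywhere. Hence $F=|\cdot|+\varepsilon F_1$ is non-Euclidean for every $\varepsilon>0$.

Choose any embedding $e:\mathcal M\to\mathbb R^k$. For small $\kappa>0$, the metric minus the pullback under $\kappa(e,e\otimes e)$ is positive definite. By Nash's theorem, it is induced by a smooth map $e_0$. We use the isometric embedding $(\kappa e,\ \kappa\, e\otimes e,\ e_0)$.

Let $x,x'$ be at distance $\rho$, and let $v\in T_{x'}$. Let $\alpha'$ and $\alpha$ be the first components of $v$ and $P_xv$. Their second components are $\alpha'\otimes e(x')+e(x')\otimes\alpha'$ and $\alpha\otimes e(x)+e(x)\otimes\alpha$. With $w=e(x')-e(x)$, comparing both components gives

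$$c\rho|v|\le|\alpha'||w|\le|\alpha'\otimes w+w\otimes\alpha'|\le C|v-P_xv|.$$

Here and below the constants are uniform by compactness. Therefore $|P_xv|\le(1-c'\rho^2)|v|$.

Applying (2) along a minimizing geodesic gives $F_1(P_xv)\le F_1(v)+C'\rho^2|v|$. So $F(P_xv)\le F(v)$ whenever $\varepsilon\le c'/C'$.

Let $K$ be the convex hull of all unit $F$-balls and a sufficiently small Euclidean ball. Then $P_xK$ is the unit $F$-ball at $x$, which lies in $K$. Part (a) shows that the rule is tangent. ∎

**Proof of Corollary 2.** By Theorem 1(a), it suffices to show that $H$ is transitive on the unit sphere.

At $W=\binom I0$, tangent vectors have the form $\binom\Omega B$ with $\Omega$ skew. Let $\mathcal V$ and $\mathcal H$ be the two corresponding summands. For symmetric $S$, the shape operator of the normal vector $WS$ is, up to sign,

$$A_S(\Omega,B)=\bigl(\tfrac12(\Omega S+S\Omega),\,BS\bigr).$$

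Gauss's equation gives $R(U,V)=\sum_SA_SU\wedge A_SV$, summed over an orthonormal basis of symmetric matrices.

For matrix units in $\mathcal H$ and $i\ne j$, this yields $R(E_{ki},E_{lj})=\frac12E_{kj}\wedge E_{li}$. So $\mathfrak h$ contains the rotation in the plane of any two matrix units from different columns. These rotations generate $\mathfrak{so}(\mathcal H)$.

Consequently the subspace

$$\mathcal V'=\{\xi B:\xi\in\mathfrak h\cap(\mathcal V\wedge\mathcal H)\}\subset\mathcal V$$

is the same for all nonzero $B\in\mathcal H$. It contains $R(\Omega,B)B$, and

$$\langle R(\Omega,B)B,\Omega\rangle=\langle B^\top B,\Omega^\top\Omega\rangle=|B\Omega^\top|^2.$$

Thus no nonzero $\Omega$ is orthogonal to $\mathcal V'$, and $\mathcal V'=\mathcal V$. It follows that $\mathfrak hB=B^\perp$. The orbit of $B$ is open and compact in its sphere, so it is the whole sphere. ∎

### A.2 From Small Drift to Great Circles

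We prove Theorem 3 in the order (i) ⇒ (iii) ⇒ (ii) ⇒ (i). The last implication is immediate.

Assume (i). Choose $\eta_k\to0$ and $a_k=1-d_k$ with $D(\eta_k,a_k)\to0$. Since $|\theta_1|\le a_k+O(\eta_k)$, we have $d_k\to0$.

**Lemma 7.** *Let $x\in\mathcal M$, let $Z$ be compact and convex, and let $\eta_k^2\le s_k\to0$. Suppose that for every $\varepsilon>0$ there is $r>0$ such that the following holds for large $k$. From every $\theta\in x+r\mathbb B$, some block of one or two steps displaces $\theta$ by an element of $s_k(Z+\varepsilon\mathbb B)$. Then $Z$ meets $T_x$.*

*Proof.* Fix $\varepsilon\le1$. Take $\tau\le\frac12$ with $\tau(1+\max_{z\in Z}|z|)\le r$. Starting at $x$, perform $n_k=\lfloor\tau/s_k\rfloor$ blocks. They stay in $x+r\mathbb B$ and use at most $\eta_k^{-2}$ steps.

By convexity, the endpoint lies in $x+n_ks_k(Z+\varepsilon\mathbb B)$. Letting $k\to\infty$ gives $x+\tau z_\tau\in\mathcal M$ for some $z_\tau\in Z+\varepsilon\mathbb B$. As $\tau\to0$, every limit point of $z_\tau$ lies in $T_x$. Finally let $\varepsilon\to0$. ∎

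**Lemma 8.** *After rescaling $K$, there are compact sets $S_x=-S_x$ of unit tangent vectors with the following properties.*

1. *The sets $S_x$ are parallel, and $\operatorname{conv}S_x=B_x=P_xK$.*
2. *The geodesic with initial velocity $y\in S_x$ is $x\cos t+y\sin t$.*
3. *$\mathcal M=-\mathcal M$ and $S_x\subset\mathcal M\subset K$.*

*Proof.* **First order.** Put $s_k=\max(\eta_k,d_k)$. Pass to a subsequence on which $(\eta_k,d_k)/s_k\to(\bar\eta,\bar d)\ne0$.

Fix $v\in T_x$ and use the constant momentum $\pm v$. The map $\partial\varphi$ is odd and upper semicontinuous. So Lemma 7 applies to $Z=-\bar dx\mp\bar\eta\,\partial\varphi(v)$. It gives $u_\pm\in\partial\varphi(v)$ with

$$-\bar dx-\bar\eta u_+\in T_x,\qquad-\bar dx+\bar\eta u_-\in T_x.$$

Since $x\perp T_x$, we must have $\bar\eta>0$. Subtracting shows that the maximizer $(u_++u_-)/2$ is tangent. By Theorem 1(a), the balls $B_x=P_xK$ are parallel.

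**Second order.** Now put $s_k=\max(\eta_k^2,d_k)$. Pass to a subsequence on which $(\eta_k^2,d_k)/s_k\to(p,q)\ne0$.

Let $y$ be an exposed point of $B_x$, exposed by $v\in T_x$. Extend $y$ and $v$ by parallel transport along geodesics from $x$, and compose with $\pi$. This gives smooth fields $Y,V$ on an ambient neighborhood of $x$.

The vector $V(\theta)$ exposes $Y(\theta)$ in $B_{\pi(\theta)}$. Hence the momentum $\pm V(\theta)$ produces the update $\pm Y(\theta)$. Use the minus sign and then the plus sign:

$$\theta'=a\theta+\eta Y(\theta),\qquad\theta''=a\theta'-\eta Y(\theta').$$

With $d=1-a$, Taylor expansion gives

$$\theta''-\theta=-2d\theta-\eta^2\,\bar\nabla_YY(\theta)+O(d^2+\eta d+\eta^3).$$

The remainder is $o(s_k)$, and $\bar\nabla_YY(x)=\mathrm{II}(y,y)$. By Lemma 7, the normal vector $2qx+p\,\mathrm{II}(y,y)$ is tangent, so it is zero.

On the unit sphere, $\langle\mathrm{II}(y,y),x\rangle=-|y|^2$. Thus $2q=p|y|^2$. Since $y\ne0$, both $p$ and $q$ are positive, and $|y|$ is independent of $x$ and $y$. Rescale $K$ so that $|y|=1$. Then

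$$\mathrm{II}(y,y)=-x.$$

**Conclusion.** Let $S_x$ be the closure of the set of exposed points of $B_x$. Straszewicz's theorem gives $B_x=\operatorname{conv}S_x$, proving property 1.

A geodesic $\gamma$ with $\gamma'(0)\in S_x$ has $\gamma'(t)\in S_{\gamma(t)}$ for all $t$. Hence $\gamma''=-\gamma$, proving property 2.

Finally, $\gamma(\pi)=-x$, $\gamma(\pi/2)=y$, and $\gamma'(-\pi/2)=x$. These give property 3. ∎

Properties 1 and 3 give $B_x\subset P_x(\operatorname{conv}\mathcal M)\subset P_xK=B_x$. To obtain (iii), it remains to prove $\nabla\mathrm{II}=0$.

### A.3 From Great Circles to Symmetry

**Step 1: $\mathcal M$ is locally symmetric.** By (F1), we need only consider a de Rham factor whose holonomy group is transitive on its unit sphere.

Since $S_x$ spans $T_x$, some $y\in S_x$ has a nonzero component $y_1$ in this factor. Let $e\perp y_1$ be tangent to the factor. By transitivity, there is a curve $y(s)\in S_x$ with $y(0)=y$ and $y'(0)=e$.

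The geodesics $x\cos t+y(s)\sin t$ have variation field $e\sin t$. So the constant vector $e$ is tangent along the geodesic, and is therefore parallel. The Jacobi equation gives

$$e=R(e,y)y=R(e,y_1)y_1.$$

Parallel transport carries $y_1$ to every vector of the same length at every point of the factor. The factor therefore has constant curvature $|y_1|^{-2}$, and is symmetric.

**Step 2: Fourier expansion on a flat.** Fix $\mathfrak a\subset T_x$ as in (F2), and put $\Sigma=S_x\cap\mathfrak a$.

Let $v\in\mathfrak a$ be regular, and let $y$ maximize $\langle v,\cdot\rangle$ over $S_x$. Since $S_x$ is $H$-invariant, $\langle v,\mathfrak hy\rangle=0$. Equivalently, $y\in(\mathfrak hv)^\perp=\mathfrak a$. By continuity,

$$\varphi(v)=\max_{y\in\Sigma}\langle v,y\rangle\qquad\text{for all }v\in\mathfrak a.\tag{3}$$

In particular, $\Sigma$ spans $\mathfrak a$.

Let $X=\exp_x|_{\mathfrak a}$, viewed as a map into $\mathbb R^N$. Each field $\partial_vX$ is parallel along $X$. Lemma 8 therefore gives $\partial_y^2X=-X$ for every $y\in\Sigma$. Applying this to a basis chosen from $\Sigma$ shows that

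$$X(t)=\sum_{\lambda\in\Lambda}\zeta_\lambda e^{i\langle\lambda,t\rangle}.$$

Here $\Lambda=-\Lambda\subset\mathfrak a$ is finite, and $\zeta_{-\lambda}=\overline{\zeta_\lambda}\ne0$. The same differential equations give

$$\langle\lambda,y\rangle=\pm1\qquad(\lambda\in\Lambda,\ y\in\Sigma).\tag{4}$$

Put $w_\lambda=|\zeta_\lambda|^2$. Take the mean over $s\in\mathfrak a$ of the identity $\langle\partial_vX(s),\partial_{v'}X(s)\rangle=\langle v,v'\rangle$. This gives

$$\sum_\lambda w_\lambda\langle\lambda,v\rangle\langle\lambda,v'\rangle=\langle v,v'\rangle.\tag{5}$$

Since $\mathcal M\subset K$ and $\varphi$ is parallel on tangent vectors,

$$\langle\partial_vX(s),X(s+t)\rangle\le\varphi(v).$$

Take the mean over $s$, with $v=\mu\in\Lambda$. By (3) and (4), $\varphi(\mu)=1$, so

$$\sum_\lambda w_\lambda\langle\lambda,\mu\rangle\sin\langle\lambda,t\rangle\le1\qquad\text{for all }t\in\mathfrak a.\tag{6}$$

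**Step 3: The frequencies are orthogonal.** Define the symmetric four-linear form

$$Q(v_1,v_2,v_3,v_4)=\sum_\lambda w_\lambda\prod_{j=1}^4\langle\lambda,v_j\rangle.$$

Fix $\mu\in\Lambda$, and let $\Sigma_\mu=\{y\in\Sigma:\langle\mu,y\rangle=1\}$. This set spans $\mathfrak a$, and its differences span $\mu^\perp\cap\mathfrak a$.

For $y\in\Sigma_\mu$, substitute $t=\frac\pi2y+s$ in (6). By (4),

$$\sum_\lambda w_\lambda\langle\lambda,\mu\rangle\langle\lambda,y\rangle\cos\langle\lambda,s\rangle\le1.$$

By (5), equality holds at $s=0$. Hence the quadratic form $s\mapsto Q(\mu,y,s,s)$ is positive semidefinite.

For $y'\in\Sigma_\mu$, (4) implies

$$\langle\lambda,y\rangle\langle\lambda,y-y'\rangle^2=2\langle\lambda,y-y'\rangle.$$

So (5) gives $Q(\mu,y,y-y',y-y')=2\langle\mu,y-y'\rangle=0$. The null vectors of a semidefinite form constitute its kernel, which therefore contains $\mu^\perp\cap\mathfrak a$. Also $Q(\mu,y,y,y)=\langle\mu,y\rangle=1$. It follows that

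$$Q(\mu,y,s,s)=\langle\mu,y\rangle\langle\mu,s\rangle^2.$$

Both sides are linear in $y$, so this identity holds for all $y\in\mathfrak a$.

Now let $\mu,\nu\in\Lambda$. The symmetry of $Q$ gives

$$\langle\mu,\nu\rangle\langle\mu,s\rangle^2=Q(\mu,\nu,s,s)=\langle\mu,\nu\rangle\langle\nu,s\rangle^2\qquad\text{for all }s.$$

Thus either $\nu=\pm\mu$ or $\nu\perp\mu$.

**Step 4: Conclusion.** By Step 3, for each $v\in\mathfrak a$ there is $v'\in\mathfrak a$ with $\langle\lambda,v'\rangle=\langle\lambda,v\rangle^3$ for all $\lambda\in\Lambda$. Hence $\partial_v^3X=-\partial_{v'}X$ is tangent to $\mathcal M$.

The normal component of the third derivative of the geodesic $t\mapsto X(tv)$ at zero is $(\nabla\mathrm{II})(v,v,v)$. It therefore vanishes. Every tangent vector belongs to some $\mathfrak a$, and $\nabla\mathrm{II}$ is symmetric by the Codazzi equation. Thus $\nabla\mathrm{II}=0$, and (F3) completes the proof of (i) ⇒ (iii). ∎

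### A.4 From Symmetry to Exact Feasibility

**Lemma 9.** *Let $\mathcal M=-\mathcal M$ be extrinsically symmetric. For every $v\in T_x$, some maximizer $y$ of $\langle v,\cdot\rangle$ over $\mathcal M$ lies in $T_x$ and satisfies $x\cos t+y\sin t\in\mathcal M$ for all $t$.*

*Proof.* By (F2) and (F4), $v$ is tangent to a maximal torus

$$\Bigl\{z+\sum_jr_j(e_j\cos\alpha_j+f_j\sin\alpha_j)\Bigr\}.$$

The vectors $e_j,f_j$ are orthonormal, and $x$ corresponds to $\alpha=0$. Since the torus lies in the unit sphere, $z$ is orthogonal to all $e_j$ and $f_j$.

The point $-x$ lies on some maximal torus through $x$. The isometries in (F2) that permute these tori are linear and fix $x$. So $-x$ lies on every such torus. Then $\langle x,z\rangle=|z|^2=\langle-x,z\rangle$, which forces $z=0$.

Write $v=\sum_jb_j\epsilon_jf_j$ with $b_j\ge0$ and $\epsilon_j=\pm1$. Put $y=\sum_jr_j\epsilon_jf_j$. Then $y\in T_x$, and the choice $\alpha_j=\epsilon_jt$ traces the required circle.

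It remains to prove maximality. At $y$, the vectors $e_j$ are tangent and $\epsilon_jf_j=-r_j\mathrm{II}(e_j,e_j)$. So $v$ is normal at $y$. For $w\in T_y$, Gauss's equation and nonnegative curvature give

$$\langle\mathrm{II}(e_j,e_j),\mathrm{II}(w,w)\rangle=\langle R(w,e_j)e_j,w\rangle+|\mathrm{II}(e_j,w)|^2\ge0.$$

Hence $\langle v,\mathrm{II}(w,w)\rangle\le0$.

Any point of $\mathcal M$ lies on a maximal torus through $y$. Parametrize this torus as above, with data $r'_j,e'_j,f'_j$ and with $y$ at $\alpha=0$. Then

$$\langle v,f'_j\rangle=0,\qquad\langle v,e'_j\rangle=-r'_j\langle v,\mathrm{II}(f'_j,f'_j)\rangle\ge0.$$

So $\langle v,\cdot\rangle$ is maximized on this torus at $y$. ∎

**Proof of (iii) ⇒ (ii).** Let $S_x^0$ be the compact set of unit tangent vectors $y$ for which the circle $x\cos t+y\sin t$ lies in $\mathcal M$. Note that $S_x^0\subset\mathcal M\cap T_x$. By Lemma 9,

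$$P_x(\operatorname{conv}\mathcal M)=\operatorname{conv}S_x^0\subset T_x\cap\operatorname{conv}\mathcal M.$$

This proves the last sentence of Theorem 3.

Under (iii), the rule is tangent and $B_x=c\operatorname{conv}S_x^0$. The selected extreme point is therefore $u=cy$ with $y\in S_x^0$. Thus $\sqrt{1-c^2\eta^2}\,x-\eta u\in\mathcal M$. The proof of Theorem 3 is complete. ∎

### A.5 Layers

**Proof of Theorem 4.** The listed manifolds are neuron-symmetric and centrally symmetric. Spheres and their orthogonal products are extrinsically symmetric. At a rank-one matrix $uv^\top$, the normal reflection is

$$W\mapsto(2uu^\top-I)W(2vv^\top-I).$$

At $X/\sqrt n$ with $X\in O(n)$, it is $W\mapsto XW^\top X$. Both maps preserve the respective manifold, so Theorem 3 applies. The updates are the nearest-point maps. In the last row of the table, we use that an invertible skew matrix has a polar factor of determinant one.

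Conversely, assume (iii). The normal reflections generate a transitive group. So $\mathcal M$ is an orbit of the identity component of its symmetry group in $O(mn)$. Let $\mathfrak g\ne0$ be the Lie algebra of this group. It is invariant under conjugation by the signed permutations of determinant one on both sides.

**Step 1: The possible algebras.** Under this conjugation, $\mathbb R^{n\times n}$ splits into four modules:

- the scalar matrices;
- the traceless diagonal matrices;
- the symmetric matrices with zero diagonal;
- the skew matrices $\mathsf A_n$.

These are absolutely irreducible and pairwise nonisomorphic. The first two are the trivial and standard representations of the symmetric group. For $n\ge5$, the diagonal sign matrices act on the off-diagonal pairs $\{i,j\}$ by distinct nontrivial characters, and permutations act transitively on these pairs. This proves irreducibility of the last two. Swapping coordinates 1 and 2 while negating coordinate 3 distinguishes them.

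Consequently $\mathfrak{so}(mn)$ is a sum of six nonisomorphic irreducible modules, and

$$\mathfrak g=(\mathsf A_m\otimes\mathcal U)\oplus(\mathcal U'\otimes\mathsf A_n).$$

Here $\mathcal U$ and $\mathcal U'$ are sums of the three symmetric modules. For skew $b,b'$ and symmetric $s,s'$,

$$[b\otimes s,b'\otimes s]=[b,b']\otimes s^2,\qquad[b\otimes s,b\otimes s']=b^2\otimes[s,s'].$$

The first identity shows that $\mathcal U$ is closed under squaring. So $\mathcal U$ is zero, the scalars, all diagonal matrices, or all symmetric matrices. The same holds for $\mathcal U'$. Up to transposition, there are three cases.

- **$\mathcal U$ contains all symmetric matrices.** The second identity forces the same for $\mathcal U'$. Then $\mathfrak g=\mathfrak{so}(mn)$, and $\mathcal M$ is the sphere.
- **$\mathcal U$ is the diagonal algebra.** Then $\mathcal U'=0$. Otherwise $\mathcal U'$ contains $I$, and $[b\otimes s,I\otimes b']=b\otimes[s,b']$ produces off-diagonal elements of $\mathcal U$. So $\mathcal M$ is a product of column spheres. Their radii agree by neuron symmetry.
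- **Both spaces are zero or scalar.** If $\mathcal U'=0$, then $W^\top W$ is constant on $\mathcal M$, and is scalar by neuron symmetry. The orbit $SO(m)W$ is then also invariant under right multiplication by $SO(n)$, a contradiction. Likewise $\mathcal U\ne0$. Thus $\mathfrak g=\mathfrak{so}(m)\oplus\mathfrak{so}(n)$.

**Step 2: The remaining orbits.** In the third case, choose a rectangular diagonal $W\in\mathcal M$, and write $WW^\top=\operatorname{diag}(d_1,\ldots,d_m)$.

Conjugation by $I-2P_W$ splits $\mathfrak g$ into orthogonal eigenspaces $\mathfrak g_+\oplus\mathfrak g_-$, with $[\mathfrak g_-,\mathfrak g_-]\subset\mathfrak g_+$. The space $\mathfrak g_+$ is the stabilizer of $W$. Indeed, a stabilizing element preserves $T_W$. Conversely, if $\xi\in\mathfrak g_+$, then $\xi W$ is both tangent and normal.

If $bW+Wb'=0$ with $b,b'$ skew, then $b$ commutes with $WW^\top$. Hence the left rotation generator $\ell_{ij}=E_{ij}-E_{ji}$ belongs to $\mathfrak g_-$ whenever $d_i\ne d_j$.

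Suppose that $i\ne j$, and that both $d_i$ and $d_j$ differ from $d_k$. Then $\ell_{ij}=[\ell_{ik},\ell_{kj}]$ stabilizes $W$, so $d_i=d_j=0$.

Assume that the $d_i$ are not all equal. Taking $d_k$ minimal shows that exactly one index $i$ has a larger value. Taking $k=i$ then shows that all other values vanish.

So either $W$ has rank one or $WW^\top$ is scalar. The same argument applies to $W^\top W$. If the rank is not one, then $m=n$ and $\mathcal M$ is a component of $O(n)/\sqrt n$. Finally, $\mathcal M=-\mathcal M$ forces $n$ to be even. ∎

### A.6 Attraction, Convergence and Rotation

**Proof of Proposition 5.** (a) The point $x=\pi(\theta)$ maximizes $\langle\theta,\cdot\rangle$ on $\mathcal M$. So $\theta\perp T_x$, and

$$\operatorname{dist}(\theta,\mathcal C)=|\theta-\langle\theta,x\rangle x|.$$

The update $u\in S_x^0$ is a unit tangent vector, which gives the norm identity. The plane spanned by $x$ and $u$ lies in $\mathcal C$. Comparing $a\theta-\eta u$ with $a\langle\theta,x\rangle x-\eta u\in\mathcal C$ gives the contraction.

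(b) Put $e_t=M_t-\nabla f(\theta_t)$. The iterates stay on $\mathcal M$. We have $1-a\le\eta^2$ and $\|\theta_{t+1}-\theta_t\|_K\le2\eta$. Also $\varphi(P_xe)\le\varphi(e)\le|e|$. Hence

$$f(\theta_{t+1})\le f(\theta_t)-\eta\,\varphi(P_{\theta_t}\nabla f(\theta_t))+2\eta\,\varphi(e_t)+(\Gamma+2L)\eta^2.$$

Unroll the momentum recursion. Bounding the noise terms by martingale orthogonality and the gradient differences by smoothness gives

$$\mathbb E\varphi(e_t)\le(1-\beta)^t\sigma+\sigma\sqrt\beta+2L\eta/\beta.$$

After summation, the average in the statement is at most

$$\frac\Delta{\eta T}+(\Gamma+2L)\eta+\frac{2\sigma}{\beta T}+2\sigma\sqrt\beta+\frac{4L\eta}\beta.$$

Substituting $\eta$ and $\beta$ proves the bound. ∎

**Proof of Proposition 6.** The norm identity applies to each step separately.

Suppose that the drift from $\mathcal N$ satisfies (i). The proof of Lemma 7 applies unchanged to $\mathcal N$ near $x$. Use $s_k=\max(\eta_k,d_k)$, with limits $\bar\eta,\bar d$ as in Lemma 8.

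Let $y$ be a unit matrix with rows of equal norm, each orthogonal to the corresponding row of $x$. Let $y'$ have the analogous property for columns. Blocks consisting of one step of each type, with momenta $\pm y$ and $\pm y'$, show that

$$-2\bar dx+\bar\eta(\pm y\pm y')\in T_x\mathcal N$$

for all four choices of signs. Averaging gives $\bar d=0$, and then $y,y'\in T_x\mathcal N$.

A matrix orthogonal to all such $y$ and $y'$ equals both $D_1x$ and $xD_2$ for diagonal matrices $D_1,D_2$. Since $x$ has no zero entry, this matrix is a multiple of $x$. Thus $T_x\mathcal N=x^\perp$, contradicting positive codimension. ∎
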